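\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ran}{ran}
\newcommand{\hil}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\qb}{\mathrm{qb}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\oD}{\overline D}
\newcommand{\rn}{\rho^{\otimes n}}
\newcommand{\sn}{\sigma^{\otimes n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

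\title{R\'enyi divergences of qubit-valued tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test turns many copies of one of two quantum states into a classical bit. The regularized test-measured R\'enyi divergences of Mosonyi and Hiai tell how much distinguishability per copy this bit can hold. We ask what changes if the bit is replaced by one qubit, with no classical register beside it, and give the answer for invertible states in finite dimension. The two answers of such a test may be non-orthogonal pure states. We find the exact trade-off between the two error exponents and the exponent of the overlap of the answers. For every fixed overlap in $(0,1)$, the optimal symmetric error exponent is the log-Euclidean Chernoff divergence, which is strictly above the quantum Chernoff bound for non-commuting states. We then evaluate the regularized R\'enyi $(\alpha,z)$-divergence held by a qubit on the whole data processing range. For $\alpha<1$ it has a single-letter formula extending the one for tests. For $\alpha>1$ it equals $\max\{D_{\alpha,\alpha},D_{\beta,\beta/2}\}$ with $\beta=2z/(2z-\alpha+1)$, so that for non-commuting states there is no loss exactly when $z=\alpha$ or $z=\alpha/2$. Finally, a qubit asymptotically holds the full Belavkin--Staszewski relative entropy.
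\end{abstract}

\section{Introduction}

The classical R\'enyi divergences have many quantum extensions that are additive and monotone under channels \cite{Roy}. The best known are the R\'enyi $(\alpha,z)$-divergences $D_{\alpha,z}$ \cite{JOPP,AD} and the maximal R\'enyi divergences \cite{Mat}. Binary state discrimination singles out two subfamilies. The Petz-type divergences ($z=1$) give the Chernoff and Hoeffding bounds \cite{Aud,NS,Hay,Nag}, and the sandwiched ones ($z=\alpha$) give the strong converse exponent \cite{MO}.

In these problems $n$ copies of the unknown state are reduced to one bit. Mosonyi and Hiai \cite{MH} studied the largest R\'enyi divergence per copy that such a bit can have, the regularized test-measured divergence $\oD^{\test}_\alpha$. For $\alpha>1$ it is the sandwiched divergence. For $\alpha<1$ they expressed it through the Hoeffding bound, and showed that it is in general below the R\'enyi divergence even for commuting states.

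A bit is not the only two-level system, and we ask what happens when \emph{the test outputs a qubit}. On a bit all quantum extensions agree, while on a qubit they do not, so each extension gives its own problem. There is also a new discrimination problem behind these, because the two answers can now be non-orthogonal pure states.

We solve these problems for invertible states $\rho,\sigma$ in finite dimension, for all monotone $(\alpha,z)$-divergences and for the maximal divergences. Our main result is a Hoeffding-type theorem for answers whose squared overlap decays as $e^{-nr}$. The optimal exponents are given by a Legendre transform over the half-strip $\alpha\in[0,1]$, $z\ge1$, in which $z$ is the variable conjugate to $r$. For a constant overlap in $(0,1)$, however small, the optimal symmetric exponent is
\[
-\min_{0\le t\le1}\log\Tr e^{t\log\rho+(1-t)\log\sigma}
\qquad\text{instead of}\qquad
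-\min_{0\le t\le1}\log\Tr\rho^t\sigma^{1-t}.
\]

Log-Euclidean quantities of this kind are familiar as converse bounds in state discrimination and exclusion \cite{OH,JMMW}, and for ordinary binary discrimination they are not tight. Here they are attained. Verhagen, Tomamichel and Haapasalo \cite{VTH} gave an operational meaning to $D_{\alpha,z}$, $\alpha<1$, with independent parameters, through large-sample conversion between classical-quantum states with pure components. Our theorem gives one, for $z\ge1$, for arbitrary invertible states. Error exponents for converting one pair of states into another were studied for commuting targets in \cite{LCRTK}, and in the strong converse regime in \cite{BY}. We obtain the direct exponent for one copy of a non-orthogonal target pair with trivially intersecting supports. Our one-shot estimate extends the factor-two bound of Cheng and Liu \cite{CL} from orthogonal to non-orthogonal answers.

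Section \ref{sec:prelim} collects the known results that we use, and Section \ref{sec:def} defines qubit-valued tests. The Hoeffding-type theorem is proved in Section \ref{sec:err}. In Section \ref{sec:small} we apply it to evaluate the regularized divergences for $\alpha<1$, and to decide when a qubit is better than a bit. Section \ref{sec:large} gives a closed formula for $\alpha>1$. In Section \ref{sec:max} we show that for the maximal divergences the answer is the quantity of \cite{MH} for an associated classical pair. Appendix \ref{sec:app} shows that no fixed output dimension holds the full Petz-type divergence of two different invertible states when $\alpha<1$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\rho$ and $\sigma$ are \emph{invertible} states on a finite-dimensional Hilbert space $\hil$. A channel is a completely positive trace-preserving map. The images of two invertible states under a channel have the same support, and their divergences are computed on it. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $P^\perp:=I-P$ for a projection $P$.

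For $t\in\bR$ and $w>0$, let
\[
Q_{t,w}(\rho\|\sigma):=\big\|\rho^{\frac t{2w}}\sigma^{\frac{1-t}{2w}}\big\|_{2w}^{2w},\qquad
\psi(t,w):=\log Q_{t,w}(\rho\|\sigma),
\]
and $D_{t,w}(\rho\|\sigma):=\psi(t,w)/(t-1)$ for $t\ne1$. We write $D_t:=D_{t,1}$, and $D=D_1$ for the relative entropy. By \cite{Zhang}, $D_{\alpha,z}$ of positive order $\alpha\neq1$ is monotone under channels exactly when
\[
0<\alpha<1,\quad z\ge\max\{\alpha,1-\alpha\},\qquad\text{or}\qquad
\alpha>1,\quad \max\{\alpha/2,\alpha-1\}\le z\le\alpha .
\]
We call these pairs \emph{admissible}. The function $\psi$ is smooth, and the Lie--Trotter formula gives
\begin{equation}\label{LT}
\lim_{w\to\infty}\psi(t,w)=\psi^\flat(t):=\log\Tr e^{t\log\rho+(1-t)\log\sigma}.
\end{equation}
By the Araki--Lieb--Thirring inequality and its equality case \cite{Hiai},
\begin{equation}\label{ALT}
w\mapsto\psi(t,w)\ \text{ is strictly decreasing if }\rho\sigma\ne\sigma\rho\text{ and }t\notin\{0,1\}.
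\end{equation}

A test is an operator $0\le T\le I$. The test-measured divergence $D^{\test}_\alpha(\rho\|\sigma)$ is the largest R\'enyi $\alpha$-divergence of the outcome distributions of a measurement $(T,I-T)$. For $\alpha\in(0,1)$, it was shown in \cite{MH}, using also \cite{SD}, that
\begin{equation}\label{MHformula}
\oD^{\test}_\alpha(\rho\|\sigma):=\lim_{n\to\infty}\frac1nD^{\test}_\alpha(\rn\|\sn)
=\sup_{0<t<1}\frac{\alpha(1-t)D_t(\rho\|\sigma)}{(1-\alpha)t+\alpha(1-t)}\ge\frac12D_\alpha(\rho\|\sigma).
\end{equation}
We will use Stein's lemma with its strong converse \cite{HP,ON}: for every state $\tau$ and $c\in(0,1)$,
\begin{equation}\label{Stein}
\min\{\Tr\rn T:\ 0\le T\le I,\ \Tr\tau^{\otimes n}T\ge c\}=e^{-nD(\tau\|\rho)+o(n)}.
\end{equation}

Let $A=\sum_\lambda\lambda E_\lambda$ and $B=\sum_\mu\mu F_\mu$ be the spectral decompositions of two positive definite operators, and let $m(A,B)$ be the number of pairs $(\lambda,\mu)$. Let $\Omega(A,B)$ be the list of triples $(\lambda,\mu,s)$, where $s$ runs over the non-zero singular values of $E_\lambda F_\mu$, with multiplicity. This refines the Nussbaum--Szko{\l}a construction \cite{NS}, which only records the sum of the $s^2$ in each block. Individual angles between eigenspaces were used in state discrimination by Li \cite{Li}. Put
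\[
\Omega_n:=\Omega(\rn,\sn),\qquad m_n:=m(\rn,\sn)\le(n+1)^{2\dim\hil},\qquad
Z_n(t,w):=\sum_{\Omega_n}\lambda^t\mu^{1-t}s^{2w}.
\]
The last sum has the form that $Q_{t,w}$ takes on the states considered in \cite{VTH}.

\begin{lemma}\label{lem:Z}
For $t\in\bR$ and $w\ge1/2$ we have $\frac1n\log Z_n(t,w)\to\psi(t,w)$. In particular, $\psi$ is jointly convex on this set.
\end{lemma}
\begin{proof}
Let $p:=2w\ge1$ and $G:=(\rn)^{t/p}(\sn)^{(1-t)/p}$. Then $\|G\|_p^p=e^{n\psi(t,w)}$ and $Z_n=\sum_{\lambda,\mu}\|E_\lambda GF_\mu\|_p^p$. Each block has norm at most $\|G\|_p$, and $G$ is the sum of the blocks. Hence $Z_n/m_n\le\|G\|_p^p\le m_n^{p-1}Z_n$. Each $\log Z_n$ is convex, and so is the limit.
\end{proof}

\section{Qubit-valued tests in finite dimension}

\subsection{Definitions}\label{sec:def}

\begin{defin}
A \emph{qubit-valued test} consists of a channel $\Phi:\B(\hil)\to\B(\bC^2)$ and unit vectors $\xi,\eta\in\bC^2$, the answers for the two hypotheses. Its \emph{overlap} is $|\ip\xi\eta|$, and its \emph{error probabilities} are $\Tr\Phi(\rho)\pr\xi^\perp$ and $\Tr\Phi(\sigma)\pr\eta^\perp$. For positive definite $A,B$ and $\delta\in[0,1)$, let
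\[
\err_\delta(A,B):=\min\big\{\Tr\Phi(A)\pr\xi^\perp+\Tr\Phi(B)\pr\eta^\perp\big\},
\]
where the minimum is over all qubit-valued tests with overlap at most $\delta$.
\end{defin}

Thus an error occurs when someone who knows the true hypothesis checks the output against the correct answer and the check fails. For $\delta=0$ we recover the usual minimum of $\Tr A(I-T)+\Tr BT$ over tests.

\begin{defin}
For a divergence $\Delta$, let
\[
\Delta^{\qb}(\rho\|\sigma):=\sup_{\Phi}\Delta(\Phi(\rho)\|\Phi(\sigma)),\qquad
\overline\Delta{}^{\qb}(\rho\|\sigma):=\lim_{n\to\infty}\frac1n\Delta^{\qb}(\rn\|\sn),
\]
where the supremum is over channels into $\B(\bC^2)$.
\end{defin}

The existence of the limit is part of each theorem below. Since a bit can be stored in a qubit, $D_\alpha^{\test}\le D^{\qb}_{\alpha,z}\le D_{\alpha,z}$ for every admissible pair.

\subsection{Analysis of the error probabilities}\label{sec:err}

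We start with a way to construct qubit-valued tests.

\begin{lemma}\label{lem:PQ}
Let $P,Q$ be projections on a finite-dimensional space $\mathcal K$ with $\|PQ\|\le\delta<1$. There is a qubit-valued test $(\Psi,\xi,\eta)$ on $\mathcal K$ with overlap $\delta$ such that $\Psi^*(\pr\xi^\perp)\le P^\perp$ and $\Psi^*(\pr\eta^\perp)\le Q^\perp$.
\end{lemma}
\begin{proof}
Choose unit vectors with $\ip\xi\eta=\delta$, and write $PQ=\delta C$ with $\|C\|\le1$. For $x\in\ran P$ and $y\in\ran Q$, put
\[
Wx:=\xi\otimes(x\oplus0),\qquad Wy:=\eta\otimes\big(Cy\oplus(I-C^*C)^{1/2}y\big).
\]
Both maps are isometric, and $\ip{Wx}{Wy}=\delta\ip x{Cy}=\ip xy$. They therefore extend to one isometry $W:\mathcal K\to\bC^2\otimes(\mathcal K\oplus\mathcal K)$. Let $\Psi$ be $W(\cdot)W^*$ followed by the trace over the second factor. Then $\Psi^*(\pr\xi^\perp)$ is a positive contraction that vanishes on $\ran P$, so it is at most $P^\perp$. The same applies to $\eta$ and $Q$.
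\end{proof}

Next we compare $\err_\delta$ with a quadratic problem that has no positivity constraint:
\[
K_\delta(A,B):=\inf\big\{\Tr AXX^*+\Tr BY^*Y:\ X,Y\in\B(\hil),\ \|I-X-Y\|\le\delta\big\}.
\]

\begin{prop}\label{prop:K}
For positive definite $A,B$ and $\delta\in[0,1)$,
\[
K_\delta(A,B)\le\err_\delta(A,B)\le2K_{\delta/2}(A,B).
\]
\end{prop}
\begin{proof}
Given a qubit-valued test with overlap at most $\delta$, let $W$ be a Stinespring isometry of $\Phi$, and let $P:=\pr\xi\otimes I$, $Q:=\pr\eta\otimes I$. Put $X:=W^*P^\perp W$ and $Y:=W^*PQ^\perp W$. Then $I-X-Y=W^*PQW$ has norm at most $\delta$. Also, $XX^*\le W^*P^\perp W$ and $Y^*Y\le W^*Q^\perp W$. This proves the first inequality.

For the second, let $\|I-X-Y\|\le\delta/2$, and define $J,U,V:\hil\to\hil\oplus\hil$ by
\[
Jx:=x\oplus0,\qquad Ux:=(x-X^*x)\oplus X^*x,\qquad Vx:=(x-Yx)\oplus(-Yx).
\]
Then
\[
U^*V=(I-X)(I-Y)-XY=I-X-Y,\qquad U^*U\ge I/2,\qquad V^*V\ge I/2 .
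\]
Hence the projections $P,Q$ onto the ranges of $U,V$ satisfy $\|PQ\|\le2\|U^*V\|\le\delta$. Since $P^\perp J=P^\perp(J-U)$, we have $J^*P^\perp J\le(J-U)^*(J-U)=2XX^*$. Likewise $J^*Q^\perp J\le2Y^*Y$. With $\Psi$ from Lemma \ref{lem:PQ}, the channel $\Psi(J\cdot J^*)$ has total error at most $2\Tr AXX^*+2\Tr BY^*Y$.
\end{proof}

\begin{cor}\label{cor:L}
Let $L_\delta(A,B):=\sum_{\Omega(A,B),\,s>\delta}\min\{\lambda,\mu\}s^2$ and $m:=m(A,B)$. Then
\[
\tfrac18L_{2\delta}(A,B)\le\err_\delta(A,B)\le2L_{\delta/(2m)}(A,B).
\]
\end{cor}
\begin{proof}
Let $\|I-X-Y\|\le\delta$. Take singular value decompositions $E_\lambda F_\mu=\sum_js_j|u_j\rangle\langle v_j|$ with $s_j>0$, so that $\ip{u_j}{v_j}=s_j$. Then $|\ip{u_j}{(X+Y)v_j}|\ge s_j-\delta\ge s_j/2$ whenever $s_j>2\delta$. Therefore
\begin{align*}
\Tr AXX^*+\Tr BY^*Y&=\sum_{\lambda,\mu}\big(\lambda\|E_\lambda XF_\mu\|_2^2+\mu\|E_\lambda YF_\mu\|_2^2\big)\\
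&\ge\frac12\sum_{\lambda,\mu}\min\{\lambda,\mu\}\|E_\lambda(X+Y)F_\mu\|_2^2\ge\frac18L_{2\delta}(A,B).
\end{align*}
For the upper bound, let $R_{\lambda\mu}$ be the part of the same decomposition with $s_j>\delta/(2m)$. Put $X:=\sum_{\lambda\le\mu}R_{\lambda\mu}$ and $Y:=\sum_{\lambda>\mu}R_{\lambda\mu}$. As $I=\sum E_\lambda F_\mu$, we get $\|I-X-Y\|\le\delta/2$. By the equality above, the cost of this pair is $L_{\delta/(2m)}(A,B)$. Now apply Proposition \ref{prop:K}.
\end{proof}

\begin{rem}
For $\delta=0$, $L_0$ is the error of the Nussbaum--Szko{\l}a distributions. The lower bound is then that of \cite{NS} with a worse constant, and the upper bound is in \cite[Theorem 4.2]{CL}, with a different proof. For $\delta>0$ the corollary says that pairs of eigenvectors whose overlap is well below that of the answers cause no error.
\end{rem}

Let $\Lambda:=[0,1]\times[1,\infty)$. Our main result is the following.

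\begin{thm}\label{thm:H}
Let $\rho,\sigma$ be invertible states. Let $\delta_n\in(0,1)$ satisfy $\sup_n\delta_n<1$ and $-\frac2n\log\delta_n\to r\in[0,\infty)$. For all $a,b\in\bR$,
\begin{equation}\label{H}
\lim_{n\to\infty}\frac1n\log\err_{\delta_n}\big(e^{na}\rn,e^{nb}\sn\big)
=\inf_{(t,w)\in\Lambda}\big\{\psi(t,w)+ta+(1-t)b+(w-1)r\big\}.
\end{equation}
For $r=0$ the right-hand side equals $\min_{0\le t\le1}\{\psi^\flat(t)+ta+(1-t)b\}$.
\end{thm}

Thus error probabilities at most $e^{-na}$ and $e^{-nb}$, with overlap at most $\delta_n$, are attainable for all large $n$ if the right-hand side is negative. They are unattainable for all large $n$ if it is positive.

\begin{proof}
By homogeneity we may take $a=0$. Write $\varepsilon_n:=\err_{\delta_n}(\rn,e^{nb}\sn)$, and let $g(r)$ be the right-hand side of \eqref{H}. For $(t,w)\in\Lambda$ and $s>\delta>0$,
\[
\min\{\lambda,e^{nb}\mu\}s^2\le e^{n(1-t)b}\,\delta^{-2(w-1)}\,\lambda^t\mu^{1-t}s^{2w}.
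\]
Taking $\delta=\delta_n/(2m_n)$, Corollary \ref{cor:L} and Lemma \ref{lem:Z} give
\begin{equation}\label{upper}
\limsup_n\frac1n\log\varepsilon_n\le g(r).
\end{equation}

For the converse, assume first that $r>0$. We use the tilting argument of the G\"artner--Ellis theorem. Fix $r'\in(0,r)$ and let $G(t,w):=\psi(t,w)+(1-t)b+(w-1)r'$. On $\Lambda$ we have $Q_{t,w}(\rho\|\sigma)\ge\lambda_{\min}(\rho)^t\lambda_{\min}(\sigma)^{1-t}$, so $G$ attains its infimum $g(r')$ at some $(t_0,w_0)\in\Lambda$. The gradient $(g_1,g_2)$ of $G$ at this point satisfies the first-order conditions
\begin{equation}\label{KKT}
t_0g_1=\min\{0,g_1\},\qquad g_2\ge0,\qquad(w_0-1)g_2=0.
\end{equation}
Give $(\lambda,\mu,s)\in\Omega_n$ the probability $\lambda^{t_0}\mu^{1-t_0}s^{2w_0}/Z_n(t_0,w_0)$, and consider the random variables
\[
x_n:=\frac1n\log\frac\lambda\mu-b,\qquad y_n:=\frac2n\log s+r'.
\]
By Lemma \ref{lem:Z}, for all $(h_1,h_2)$ near $0$,
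\[
\frac1n\log\mathbb E\,e^{n(h_1x_n+h_2y_n)}\to G(t_0+h_1,w_0+h_2)-G(t_0,w_0).
\]
The limit is differentiable at $0$, so the exponential Markov inequality gives $(x_n,y_n)\to(g_1,g_2)$ in probability. By direct substitution,
\[
L_{2\delta_n}(\rn,e^{nb}\sn)=Z_n(t_0,w_0)\,e^{n[(1-t_0)b+(w_0-1)r']}\;
\mathbb E\big[\mathbf 1_{\{s>2\delta_n\}}e^{n\theta_n}\big],
\]
where $\theta_n:=\min\{0,x_n\}-t_0x_n-(w_0-1)y_n$. By \eqref{KKT}, $\theta_n\to0$ in probability. Moreover, $\frac2n\log s\to g_2-r'>-r$ in probability, so $s>2\delta_n$ with probability tending to one. The expectation is therefore at least $e^{-o(n)}$, and Corollary \ref{cor:L} gives $\liminf_n\frac1n\log\varepsilon_n\ge g(r')$. The function $g$ is finite and concave on $(0,\infty)$, hence continuous there. Letting $r'\nearrow r$ proves \eqref{H}.

Now let $r=0$. Here we use the standard change of measure that leads to log-Euclidean converse bounds (cf.\ \cite{OH,JMMW}). Let $t_0$ minimize $G(t):=\psi^\flat(t)+(1-t)b$ on $[0,1]$. By \eqref{LT}, $g(0)\le G(t_0)$. In view of \eqref{upper}, both assertions follow if $\varepsilon_n\ge e^{nG(t_0)-o(n)}$. Consider the state
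\[
\tau:=\exp\big(t_0\log\rho+(1-t_0)\log\sigma-\psi^\flat(t_0)I\big).
\]
We have $G'(t_0)=\Tr\tau(\log\rho-\log\sigma)-b$. Using the minimality of $t_0$, we get
\begin{align*}
-D(\tau\|\rho)&=G(t_0)+(1-t_0)G'(t_0)\ge G(t_0),\\
b-D(\tau\|\sigma)&=G(t_0)-t_0G'(t_0)\ge G(t_0).
\end{align*}
For an optimal qubit-valued test on $n$ copies, put $T:=\Phi^*(\pr\xi^\perp)$ and $T':=\Phi^*(\pr\eta^\perp)$. Then $T+T'\ge cI$, where $c:=1-\sup_n\delta_n>0$. Hence $\Tr\tau^{\otimes n}T\ge c/2$ or $\Tr\tau^{\otimes n}T'\ge c/2$. By \eqref{Stein}, applied to $\rho$ and to $\sigma$,
\[
\varepsilon_n=\Tr\rn T+e^{nb}\Tr\sn T'\ge e^{n\min\{-D(\tau\|\rho),\,b-D(\tau\|\sigma)\}-o(n)}\ge e^{nG(t_0)-o(n)}.\qedhere
\]
\end{proof}

Let $C(\rho\|\sigma):=-\min_{[0,1]}\psi(\cdot,1)$ be the Chernoff divergence, and $C^\flat(\rho\|\sigma):=-\min_{[0,1]}\psi^\flat$ its log-Euclidean version. By \eqref{LT} and \eqref{ALT}, $C^\flat>C$ exactly when the states do not commute. Theorem \ref{thm:H} shows that the exponent of $\err_\delta(\rn,\sn)$, which is $C$ at $\delta=0$, equals $C^\flat$ for every $\delta\in(0,1)$. The same holds for mixed answers. Let $F(\omega,\omega'):=\|\omega^{1/2}\omega'^{1/2}\|_1$ be the fidelity.

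\begin{cor}
Let $\omega_1,\omega_2$ be non-orthogonal finite-dimensional states whose supports intersect trivially. Then, with the minimum taken over channels,
\[
\lim_{n\to\infty}-\frac1n\log\min_\Phi\Big\{2-F\big(\Phi(\rn),\omega_1\big)^2-F\big(\Phi(\sn),\omega_2\big)^2\Big\}=C^\flat(\rho\|\sigma).
\]
\end{cor}
\begin{proof}
Let $\delta:=F(\omega_1,\omega_2)\in(0,1)$ and $|\ip\xi\eta|\le\delta$. By Uhlmann's theorem, $\omega_1,\omega_2$ have purifications with inner product $\delta$. After tensoring with suitable unit vectors, the inner product is $\ip\xi\eta$. So some channel maps $\pr\xi$ to $\omega_1$ and $\pr\eta$ to $\omega_2$. By the monotonicity of $F$, the minimum is at most $\err_\delta(\rn,\sn)$.

Conversely, let $P_i$ be the support projection of $\omega_i$. Then $1-F(\omega,\omega_i)^2\ge\Tr\omega P_i^\perp$ for every state $\omega$, and $P_1^\perp+P_2^\perp\ge cI$ for some $c\in(0,1)$. The last step of the preceding proof applies with $b=0$, $T=\Phi^*(P_1^\perp)$ and $T'=\Phi^*(P_2^\perp)$.
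\end{proof}

\subsection{Analysis of $\oD^{\qb}_{\alpha,z}$ for $\alpha<1$}\label{sec:small}

In this section and the next, $\lesssim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $z$.

\begin{lemma}\label{lem:qubit}
Let $(\alpha,z)$ be admissible with $\alpha<1$. For states $\rho',\sigma'$ on $\bC^2$,
\[
Q_{\alpha,z}(\rho'\|\sigma')\asymp\min_{\xi,\eta}\max\big\{\varepsilon_1^\alpha,\ \varepsilon_2^{1-\alpha},\ |\ip\xi\eta|^{2z}\big\},
\]
where $\xi,\eta$ are unit vectors, $\varepsilon_1:=\Tr\rho'\pr\xi^\perp$ and $\varepsilon_2:=\Tr\sigma'\pr\eta^\perp$.
\end{lemma}
\begin{proof}
Let $\lambda_1\ge\lambda_2$ and $\mu_1\ge\mu_2$ be the eigenvalues of $\rho'$ and $\sigma'$, with orthonormal eigenvectors $u_i$ and $v_j$. Put $s:=|\ip{u_1}{v_1}|=|\ip{u_2}{v_2}|$; the other two overlaps are $\sqrt{1-s^2}$. By the equivalence of norms on $2\times2$ matrices,
\[
Q_{\alpha,z}(\rho'\|\sigma')\asymp\max_{i,j}\lambda_i^\alpha\mu_j^{1-\alpha}|\ip{u_i}{v_j}|^{2z}\asymp\max\{\lambda_2^\alpha,\mu_2^{1-\alpha},s^{2z}\}.
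\]
For the second step, use $\lambda_1,\mu_1\ge1/2$ and treat $s^2\ge1/2$ and $s^2<1/2$ separately. The choice $\xi=u_1$, $\eta=v_1$ proves one direction.

For arbitrary $\xi,\eta$ we have $\lambda_2\le\varepsilon_1$ and $\mu_2\le\varepsilon_2$. Since $\pr{u_1}\le2\rho'$, the component of $u_1$ orthogonal to $\xi$ has norm at most $\sqrt{2\varepsilon_1}$, and similarly for $v_1$. Thus $s\le|\ip\xi\eta|+\sqrt{2\varepsilon_1}+\sqrt{2\varepsilon_2}$. As $z\ge\max\{\alpha,1-\alpha\}$, this gives $s^{2z}\lesssim|\ip\xi\eta|^{2z}+\varepsilon_1^\alpha+\varepsilon_2^{1-\alpha}$.
\end{proof}

\begin{thm}\label{thm:small}
For invertible states $\rho,\sigma$ and admissible $(\alpha,z)$ with $\alpha<1$,
\begin{equation}\label{small}
\oD^{\qb}_{\alpha,z}(\rho\|\sigma)=\sup_{0<t<1,\ w\ge1}\ \frac{\alpha(1-t)\,D_{t,w}(\rho\|\sigma)}{(1-\alpha)t+\alpha(1-t)+\alpha(1-\alpha)(w-1)/z}.
\end{equation}
\end{thm}
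\begin{proof}
On $\Lambda$ define
\[
\ell(t,w):=\frac t\alpha+\frac{1-t}{1-\alpha}+\frac{w-1}z\ge1,\qquad x_*:=\sup_\Lambda\frac{-\psi}\ell\ge0 .
\]
The right-hand side of \eqref{small} is $x_*/(1-\alpha)$. Let $q_n\le1$ be the infimum of $Q_{\alpha,z}(\Phi(\rn)\|\Phi(\sn))$ over channels into $\B(\bC^2)$. We must show that $-\frac1n\log q_n\to x_*$.

For $x>0$, put $\delta_n:=e^{-nx/(2z)}$ and
\[
\varepsilon_n(x):=\err_{\delta_n}\big(e^{nx/\alpha}\rn,\ e^{nx/(1-\alpha)}\sn\big).
\]
By Theorem \ref{thm:H}, $\frac1n\log\varepsilon_n(x)\to\inf_\Lambda(\psi+x\ell)$.

If $x<x_*$, this limit is negative, so $\varepsilon_n(x)\le1$ for large $n$. For an optimal test, all three terms in Lemma \ref{lem:qubit} are then at most $e^{-nx}$, whence $q_n\lesssim e^{-nx}$. If $x>x_*$, the limit is at least $x-x_*$, so $\varepsilon_n(x)>2$ for large $n$. Then no test makes all three terms at most $e^{-nx}$, whence $q_n\gtrsim e^{-nx}$.
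\end{proof}

Restricting \eqref{small} to $w=1$ gives exactly \eqref{MHformula}. For commuting states $D_{t,w}$ does not depend on $w$, so a qubit is no better than a bit. In general, one derivative decides.

\begin{cor}
In the setting of Theorem \ref{thm:small}, let $\rho\ne\sigma$ and let $t_0$ attain the supremum in \eqref{MHformula}. Then
\[
\oD^{\qb}_{\alpha,z}(\rho\|\sigma)>\oD^{\test}_\alpha(\rho\|\sigma)
\iff-z\,\partial_w\psi(t_0,1)>(1-\alpha)\oD^{\test}_\alpha(\rho\|\sigma).
\]
\end{cor}
\begin{proof}
Put $x_0:=(1-\alpha)\oD^{\test}_\alpha(\rho\|\sigma)$. The smooth convex function $\psi+x_0\ell$ is non-negative on the edge $w=1$ of $\Lambda$ and vanishes at $(t_0,1)$. It takes a negative value on $\Lambda$ if and only if its $w$-derivative at this point is negative.
\end{proof}

\begin{ex}
By the last inequality in \eqref{MHformula}, $\oD^{\qb}_{\alpha,1}\le2\oD^{\test}_\alpha$. For $\alpha=1/2$ the factor $2$ is optimal. Let $\rho,\sigma$ be invertible qubit states tending to $\pr u,\pr v$, where $f:=-\log|\ip uv|^2\in(0,\infty)$. For fixed $w$ we have $\psi(1/2,w)\to-wf$. The term $t=1/2$ in \eqref{small}, with $z=1$, therefore tends to $2wf/(1+w)$. Since $w$ is arbitrary and $D_{1/2}\to2f$, we get $\oD^{\qb}_{1/2,1}\to2f$. On the other hand, $\oD^{\test}_{1/2}=C$ lies between $\frac12D_{1/2}$ and $-\log\Tr\rho\sigma$, so it tends to $f$.
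\end{ex}

\subsection{Analysis of $\oD^{\qb}_{\alpha,z}$ for $\alpha>1$}\label{sec:large}

For $\alpha>1$, the gain of a qubit over a bit comes from one off-diagonal matrix entry, which is controlled by the next lemma.

\begin{lemma}\label{lem:entry}
Let $(\alpha,z)$ be admissible with $\alpha>1$. For states $\rho',\sigma'$ with equal supports and unit vectors $u,v$,
\[
|\ip u{\rho'v}|^{2z}\le\ip u{\rho'u}^{2z-\alpha}\ip v{\sigma'v}^{\alpha-1}Q_{\alpha,z}(\rho'\|\sigma').
\]
\end{lemma}
\begin{proof}
With $G:=\rho'^{\frac\alpha{2z}}\sigma'^{\frac{1-\alpha}{2z}}$ we have $\rho'=\rho'^{1-\frac\alpha{2z}}G\,\sigma'^{\frac{\alpha-1}{2z}}$. Hence
\[
|\ip u{\rho'v}|^2\le\ip u{\rho'^{2-\alpha/z}u}\,\ip v{\sigma'^{(\alpha-1)/z}v}\,\|G\|_{2z}^2 .
\]
Admissibility says precisely that both exponents lie in $[0,1]$. Apply Jensen's inequality to the two inner products and take the $z$th power.
\end{proof}

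\begin{thm}\label{thm:large}
For invertible states $\rho,\sigma$ and admissible $(\alpha,z)$ with $\alpha>1$,
\[
\oD^{\qb}_{\alpha,z}(\rho\|\sigma)=\max\big\{D_{\alpha,\alpha}(\rho\|\sigma),\ D_{\beta,\beta/2}(\rho\|\sigma)\big\},\qquad\beta:=\frac{2z}{2z-\alpha+1}.
\]
\end{thm}
\begin{proof}
Put $\gamma:=2z-\alpha+1$, so that $\gamma\beta=2z$ and $\gamma(\beta-1)=\alpha-1$. We have $1<\beta\le2$, so $(\beta,\beta/2)$ is admissible.

For the upper bound, let $\rho',\sigma'$ be the qubit outputs of a channel on $\rn,\sn$. They are either equal or both invertible, and only the second case needs an argument. Let $u,v$ be an orthonormal eigenbasis of $\sigma'$, with $v$ belonging to the smaller eigenvalue $q$. Put $p:=\ip v{\rho'v}$ and $c:=|\ip u{\rho'v}|$. The smaller eigenvalue of $\rho'$ is at most $p$. The larger is at least $1/2$, so its unit eigenvector $u_1$ satisfies $|\ip{u_1}v|^2\le4\|\rho'v\|^2=4(p^2+c^2)$. As $\alpha/z\le2$,
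\[
\ip v{\rho'^{\alpha/z}v}\le p^{\alpha/z}+4(p^2+c^2)\le5p^{\alpha/z}+4c^2 .
\]
With $G$ as in Lemma \ref{lem:entry}, we have $\|G\|_{2z}\le\|Gu\|+\|Gv\|$ and $\|Gu\|\le\sqrt2$. Therefore
\[
Q_{\alpha,z}(\rho'\|\sigma')\lesssim1+p^\alpha q^{1-\alpha}+\big(c^\beta q^{1-\beta}\big)^\gamma
\le1+Q_{\alpha,\alpha}(\rho'\|\sigma')+Q_{\beta,\beta/2}(\rho'\|\sigma')^\gamma .
\]
The last step is Lemma \ref{lem:entry}, for $(\alpha,\alpha)$ with the vectors $v,v$, and for $(\beta,\beta/2)$ with $u,v$. By monotonicity, the right-hand side is at most $1+e^{n\psi(\alpha,\alpha)}+e^{n\gamma\psi(\beta,\beta/2)}$. This gives the upper bound.

For the lower bound, take a block $E_\lambda F_\mu=\sum_js_j|u_j\rangle\langle v_j|$ of $(\rn,\sn)$, with $s_1\ge s_2\ge\dots>0$, and an index $N$. Put $M_j:=2^{-1/2}(|0\rangle\langle u_j|+|1\rangle\langle v_j|)$. Then $\sum_{j\le N}M_j^*M_j\le I$, and
\[
\Phi(A):=\sum_{j\le N}M_jAM_j^*+\Tr\Big[A\Big(I-\sum_{j\le N}M_j^*M_j\Big)\Big]\pr0
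\]
is a channel. Its outputs satisfy
\[
\langle1|\sigma'|1\rangle=\tfrac12N\mu,\qquad
\langle1|\rho'|1\rangle\ge\tfrac12N\lambda s_N^2,\qquad
\langle0|\rho'|1\rangle\ge\tfrac12N\lambda s_N .
\]
Apply Lemma \ref{lem:entry} with the vectors $|1\rangle,|1\rangle$, and then with $|0\rangle,|1\rangle$, using $\langle0|\rho'|0\rangle\le1$. This gives
\[
Q_{\alpha,z}(\rho'\|\sigma')\ge\max\Big\{\tfrac12N\lambda^\alpha\mu^{1-\alpha}s_N^{2\alpha},\ \big(\tfrac12N\lambda^\beta\mu^{1-\beta}s_N^\beta\big)^\gamma\Big\}.
\]
A block has at most $(\dim\hil)^n$ singular values. Comparison with the harmonic series gives $\sum_js_j^{2w}\le(1+n\log\dim\hil)\max_NNs_N^{2w}$, and so
\[
\max_{\lambda,\mu,N}N\lambda^t\mu^{1-t}s_N^{2w}\ge\frac{Z_n(t,w)}{m_n(1+n\log\dim\hil)}.
\]
Use this for $(t,w)=(\alpha,\alpha)$ and for $(t,w)=(\beta,\beta/2)$, and apply Lemma \ref{lem:Z}.
\end{proof}

For the Petz-type divergence of order $\alpha\in(1,2]$, the second order in the formula is $\beta=2/(3-\alpha)$.

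\begin{cor}\label{cor:equal}
In the setting of Theorem \ref{thm:large}, assume that $\rho\sigma\ne\sigma\rho$. Then $\oD^{\qb}_{\alpha,z}(\rho\|\sigma)=D_{\alpha,z}(\rho\|\sigma)$ if and only if $z=\alpha$ or $z=\alpha/2$.
\end{cor}
\begin{proof}
For these two values of $z$, the upper bound $D_{\alpha,z}$ is one of the terms in the maximum. Let $\alpha/2<z<\alpha$. Then $D_{\alpha,\alpha}<D_{\alpha,z}$ by \eqref{ALT}. Put $k:=(\alpha-1)/(2z)=(\beta-1)/\beta$ and $R:=\rho^k\sigma^{-k}$, so that
\[
D_{\beta,\beta/2}(\rho\|\sigma)=\frac1k\log\|\rho^{1/\beta}R\|_\beta,\qquad
D_{\alpha,z}(\rho\|\sigma)=\frac1k\log\|\rho^{1/(2z)}R\|_{2z}.
\]
Since $\beta<2z$, H\"older's inequality for the factors $\rho^{1/\beta-1/(2z)}$ and $\rho^{1/(2z)}R$ shows that the first norm is at most the second. Equality requires $(\rho^{1/(2z)}RR^*\rho^{1/(2z)})^z$ to be a multiple of $\rho$. Then $RR^*$ is a multiple of $I$, which forces $\rho=\sigma$. So the inequality is strict.
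\end{proof}

\begin{rem}
For tests and $\alpha>1$, regularizing by a supremum over $n$ or by a limit gives the same value \cite{MH}. For qubit-valued tests it need not. If $\hil=\bC^2$, then $D_{\alpha,z}$ is attained at $n=1$. By Corollary \ref{cor:equal}, the limit is strictly smaller for non-commuting states and admissible $z\in(\alpha/2,\alpha)$.
\end{rem}

\subsection{Analysis of the maximal R\'enyi divergences}\label{sec:max}

Let $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_xx\Pi_x$ be the spectral decomposition. The \emph{Matsumoto pair} of $\rho,\sigma$ consists of the probability distributions $q(x):=\Tr\sigma\Pi_x$ and $p(x):=xq(x)$. For every function $f$,
\begin{equation}\label{maxf}
\sum_xq(x)f(x)=\Tr\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})=\Tr f(\rho\sigma^{-1})\sigma .
\end{equation}
This does not increase under channels when $f$ is operator convex on $(0,\infty)$ \cite{Mat,HM}. For $\alpha\in(0,2]$, the maximal R\'enyi divergence is $D^{\max}_\alpha(\rho\|\sigma):=D_\alpha(p\|q)$. At $\alpha=1$ it is the Belavkin--Staszewski relative entropy. For $\alpha>2$ the largest additive monotone extension is $D_{\alpha,\alpha-1}$ \cite{Rub}, which is covered by Theorem \ref{thm:large}.

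\begin{thm}
Let $\rho,\sigma$ be invertible states with Matsumoto pair $p,q$. Then
\[
\oD^{\max,\qb}_\alpha(\rho\|\sigma)=\oD^{\test}_\alpha(p\|q),\qquad\alpha\in(0,2].
\]
In particular, $\oD^{\max,\qb}_\alpha(\rho\|\sigma)=D^{\max}_\alpha(\rho\|\sigma)$ for $\alpha\in[1,2]$.
\end{thm}
\begin{proof}
We may assume that $\rho\ne\sigma$. We first show that
\begin{equation}\label{maxlow}
D^{\max,\qb}_\alpha(\rho\|\sigma)\ge D_\alpha^{\test}(p\|q).
\end{equation}
By quasi-convexity, the right-hand side is attained by a partition of the spectrum into two non-empty sets. Let $P_0,P_1$ be their spectral projections, and $p_j,q_j$ their probabilities. The operators $X_j:=\sigma^{1/2}P_j\sigma^{-1/2}$ satisfy
\[
X_0+X_1=I,\qquad\Tr X_i\rho X_j^*=\delta_{ij}p_j,\qquad\Tr X_i\sigma X_j^*=\delta_{ij}q_j .
\]
For $\varepsilon>0$ let $v_0:=|0\rangle$, $v_1:=|0\rangle+\varepsilon|1\rangle$, and
\[
W:=v_0\otimes X_0+v_1\otimes X_1=|0\rangle\otimes I+\varepsilon|1\rangle\otimes X_1 .
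\]
Then $W^*W\to I$ as $\varepsilon\to0$. With $c:=\|W\|^{-2}$, consider the channel
\[
\Phi(A):=c\Tr_{\hil}WAW^*+\Tr[A(I-cW^*W)]\pr0 .
\]
Its outputs are $S\,\mathrm{diag}(p^\varepsilon)S^*$ and $S\,\mathrm{diag}(q^\varepsilon)S^*$, where $S$ has columns $v_j/\|v_j\|$, and $p^\varepsilon\to(p_0,p_1)$, $q^\varepsilon\to(q_0,q_1)$. Since $S$ is invertible, the last expression in \eqref{maxf} shows that their maximal divergence is $D_\alpha(p^\varepsilon\|q^\varepsilon)$. Letting $\varepsilon\to0$ proves \eqref{maxlow}.

The Matsumoto pair of $\rn,\sn$ is the image of $p^{\otimes n},q^{\otimes n}$ under the likelihood ratio, which is a sufficient statistic. It therefore has the same test-measured divergences. For $\alpha\in[1,2]$ we have $\frac1nD^{\test}_\alpha(p^{\otimes n}\|q^{\otimes n})\to D_\alpha(p\|q)$, by Stein's lemma if $\alpha=1$ and by testing for the best single type if $\alpha>1$. Together with \eqref{maxlow} and monotonicity, this settles $\alpha\in[1,2]$.

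For $\alpha<1$ it suffices to prove the one-shot bound
\[
D^{\max,\qb}_\alpha(\rho\|\sigma)\le D_\alpha^{\test}(p\|q)+\frac{\log8}{1-\alpha}.
\]
Let $p',q'$ be the Matsumoto pair of two qubit outputs; it has at most two points. Put $Q':=\sum_j(p'_j)^\alpha(q'_j)^{1-\alpha}$. If $Q'\ge1/2$ there is nothing to prove. Otherwise label the points so that $p'_0\ge1/2$, which forces $q'_1>1/2$. With $\varepsilon_1:=p'_1$ and $\varepsilon_2:=q'_0$ we get $Q'\ge(\varepsilon_1^\alpha+\varepsilon_2^{1-\alpha})/2$.

Put $\gamma:=\varepsilon_1/\varepsilon_2$. The function $h(x):=\gamma x/(\gamma+x)$ is operator concave, and $h(x)\le\min\{x,\gamma\}\le2h(x)$. The monotonicity of \eqref{maxf} for $f=-h$ gives
\[
\sum_x\min\{p(x),\gamma q(x)\}\le2\sum_j\min\{p'_j,\gamma q'_j\}\le4\varepsilon_1 .
\]
So the test $\{p>\gamma q\}$ has error probabilities at most $4\varepsilon_1$ and $4\varepsilon_2$. The sum defining the R\'enyi divergence of its outcome distributions is at most $(4\varepsilon_1)^\alpha+(4\varepsilon_2)^{1-\alpha}\le8Q'$, as required.
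\end{proof}

\section{Conclusion}

For invertible finite-dimensional states, we have determined how much of each monotone $(\alpha,z)$-divergence, and of each maximal R\'enyi divergence, one qubit can hold per copy. For commuting states a qubit holds no more than a bit. For non-commuting states the answer involves parts of the $(\alpha,z)$-family that do not appear in the error exponents of ordinary tests: the region $z>1$ for $\alpha<1$, and the edge $z=\alpha/2$ for $\alpha>1$. The limit $z\to\infty$ gives the exact error exponents for fixed non-orthogonal answers.

We have not treated non-invertible states or von Neumann algebras. The constants in Proposition \ref{prop:K} do not depend on the dimension, but Lemma \ref{lem:Z} relies on counting eigenvalues. It also remains to find a formula for $\alpha<1$ and outputs of dimension $d\ge3$. The appendix shows that the loss in the Petz-type divergence is positive for every $d$, but does not determine its order in $d$.

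\appendix
\section{Outputs of higher dimension}\label{sec:app}

\begin{prop}
Let $\rho\ne\sigma$ be invertible states, $\alpha\in(0,1)$ and $d\in\mathbb N$. Put $\kappa:=\min\{\alpha,1-\alpha\}$ and $V:=\min_{0\le t\le1}\partial_t^2\psi(t,1)$. Then $V>0$, and for all channels $\Phi_n:\B(\hil^{\otimes n})\to\B(\bC^d)$,
\[
\limsup_{n\to\infty}\frac1nD_\alpha\big(\Phi_n(\rn)\|\Phi_n(\sn)\big)\le D_\alpha(\rho\|\sigma)-\frac{V\kappa^2}{2(1-\alpha)d^4}.
\]
\end{prop}
\begin{proof}
The second derivative is the variance of $\log(\lambda/\mu)$ for weights proportional to $\lambda^t\mu^{1-t}s^2$ on $\Omega(\rho,\sigma)$. If it vanishes, then $\rho=\sum\lambda E_\lambda F_\mu$ is a multiple of $\sigma$. Hence $V>0$.

Put $h:=V\kappa/d^2$ and $b_0:=\partial_t\psi(\alpha,1)$. Take $d^2+1$ equally spaced points in $[b_0-h,b_0+h]$, including the endpoints. Let $\rho',\sigma'$ be the outputs of $\Phi_n$. The list $\Omega(\rho',\sigma')$ has at most $d^2$ entries. So some grid point $b$ has distance at least $h/d^2$ from all the numbers $\frac1n\log(\lambda/\mu)$ in this list. For every entry,
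\[
\min\{\lambda,e^{nb}\mu\}\le\lambda^\alpha(e^{nb}\mu)^{1-\alpha}e^{-n\kappa h/d^2}.
\]
By Corollary \ref{cor:L} with $\delta=0$,
\[
\err_0(\rn,e^{nb}\sn)\le\err_0(\rho',e^{nb}\sigma')\le2e^{n(1-\alpha)b-n\kappa h/d^2}Q_{\alpha,1}(\rho'\|\sigma').
\]
By the weighted Chernoff bound \cite[Corollary 3.3]{HMO}, for each of the finitely many grid points,
\[
\lim_n\frac1n\log\err_0(\rn,e^{nb}\sn)=\min_{0\le t\le1}\{\psi(t,1)+(1-t)b\}\ge\psi(\alpha,1)+(1-\alpha)b-\frac{h^2}{2V}.
\]
The inequality uses $\psi(t,1)\ge\psi(\alpha,1)+b_0(t-\alpha)+V(t-\alpha)^2/2$. Combining the last two displays,
\[
\frac1n\log Q_{\alpha,1}(\rho'\|\sigma')\ge\psi(\alpha,1)+\frac{\kappa h}{d^2}-\frac{h^2}{2V}-o(1)=\psi(\alpha,1)+\frac{V\kappa^2}{2d^4}-o(1).
\]
Dividing by $\alpha-1$ completes the proof.
\end{proof}

\end{document}
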